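# Lower Bounds for Variable Branching on Every Compact Objective-Independent Formulation of Bounded Integer Quadratic Programs, Even in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Integer quadratic programs with bounded variables are often solved by adding variables, such as bits and products, and then running branch-and-bound. We prove a limit on what such reformulations can achieve. Suppose there are $n\ge 24$ variables with range $\{0,\dots,u\}$, and that the number of bits, $L=n\log_2(u+1)$, is large. Take any formulation that is independent of the objective and offers $p$ variables for branching, one at a time. Its linear or semidefinite node relaxations may have size up to $2^{cL}$, for an absolute constant $c>0$, and may be tightened monotonically as the bounds shrink. On an explicit random family of convex instances, with high probability, every branch-and-bound tree then has at least $2^{cL/\log_2(p+L)}$ leaves. For formulations of polynomial size this is $2^{\Omega(L/\log L)}$, whereas complete enumeration takes $2^L$ steps. The result includes the case of fixed $n$, in which the instances can be solved in polynomial time.

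**Keywords:** integer quadratic programming, bit representation, extended formulations, branch-and-bound, semidefinite programming

## 1 Introduction

Exact methods for *integer quadratic programs* (IQPs) with bounded variables commonly have two stages. First, the problem is rewritten using extra variables, which may stand for products of the original variables, for their bits, or for products involving bits. Second, the new formulation is solved by branch-and-bound.

Galli & Letchford [14] studied the convex hulls behind three such formulations, and found that the choice of formulation has a large effect on the solution time. To their surprise, random *convex* instances were the hardest ones. They also proposed to combine bit representation with spatial branching, tightening the constraints at each node.

This raises a natural question. Can some compact formulation, perhaps one not yet discovered, keep the trees small? The question is most interesting when the number of variables is fixed and the bounds are large. This is the situation that bit representation is designed for. Moreover, the problem is then solvable in polynomial time [1, 22], so $\mathcal{NP}$-hardness gives no reason to expect a negative answer.

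We show that the answer is nevertheless negative once there are 24 variables. Let $L$ be the total number of bits. Every formulation of size polynomial in $L$ needs $2^{\Omega(L/\log L)}$ nodes on almost all members of a simple family of integer least-squares instances. The extra variables are arbitrary, semidefinite constraints and spatial branching are allowed, and the tree may be chosen optimally for each instance. No complexity assumption is used.

There are three restrictions. The formulation must not depend on the objective, each branching must be on a single (original or extra) variable, and shrinking the bounds must never weaken the relaxation. The first restriction is essential: in 24 variables, the bound that we show to be hard follows at the root node from one cutting plane chosen with the objective in view.

Section 2 reviews earlier work, and Section 3 gives the model and the results. Sections 4 and 5 contain the two halves of the proof. Section 6 combines them and presents the cutting plane just mentioned. Section 7 lists some open problems.

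Logarithms are to base 2, and the constants in $O(\cdot)$ are absolute. All sets and functions are measurable, $|\cdot|$ denotes the volume of a set, and $e(t)=\exp(2\pi \mathrm{i}t)$. We write "psd" for positive semidefinite. As in [14], $M(x)$ denotes the point $(x,X)$ with $X=xx^T$. The *linearisation* of a quadratic function is the affine function of $(x,X)$ obtained by replacing each $x_ix_j$ with $X_{ij}$.

## 2 Literature Review

We go through the relevant work roughly in order of date, and then name the ideas that we borrow.

In 1967, Watters [29] introduced bit representation. The linearisations compared in [14] are due to Glover & Woolsey [16], McCormick [26] and Harjunkoski *et al.* [19].

In 1974, Jeroslow [21] gave integer programs on which variable branching takes exponential time. Krishnamoorthy & Pataki [23] later studied knapsack problems that are hard for variable branching but easy after one general disjunction. Lower bounds for general disjunctions appear in [10, 15]. All of these results concern a given formulation.

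In 1983, Lenstra [25] solved integer linear programs of fixed dimension in polynomial time. This was extended to convex problems by Khachiyan & Porkolab [22], and recently to bounded non-convex IQPs by Ari & Hildebrand [1].

In 1991, Yannakakis [30] related the size of linear formulations to matrix factorisations. The semidefinite version is in [18]. Exponential lower bounds for semidefinite formulations, without branching and in growing dimension, are now known; see Lee *et al.* [24], Kothari & Lin [31] and Pelleriti & Pokutta [28]. In fixed dimension, counting arguments give lower bounds for certain non-explicit polygons [5, 13].

In 2002, Owen & Mehrotra [27] argued that the standard binary expansions tend to hurt branch-and-bound. Dash *et al.* [9] showed that other binarisations can help. In fact, every 0-1 program has an extended formulation, not necessarily compact, with a tree of linear size [11].

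In 2018, Cevallos *et al.* [6] bounded from below the number of integer variables in compact mixed-integer linear formulations of several combinatorial problems. Such a bound does not control the size of a tree that is tailored to the objective.

We know of no published super-polynomial bound on tree size, in fixed dimension, that applies to all compact formulations.

Our proof looks for a large rectangle of instances and points on which the tree does nothing. This is the method of Impagliazzo & Williams [20] for communication with an $\mathcal{NP}$ oracle. Their method uses a product distribution, and ours is far from being one. We deal with this by repeatedly restoring density, as in Göös *et al.* [17]. The rescaling in Subsection 5.1, and the comparison of incidence counts at different scales, are close to ideas of Cohen *et al.* [8]. Lemma 3 is the classical smoothing property of the Radon transform, and Lemma 6 uses a form of the double large sieve [2].

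## 3 The Model and the Results

### 3.1 Schemes and trees

A convex set has *size* at most $r$ if it is an affine image of a set defined by linear equations and one linear matrix inequality of order $r$. This includes projections of polyhedra with $r$ inequalities. A *box* is a product of closed intervals, possibly unbounded.

**Definition 1** *A* scheme *of size $r$ for a finite set $S\subset\mathbb R^n$ consists of a map $f=(f_1,\dots,f_p):S\to\mathbb R^p$ and, for each box $B\subseteq\mathbb R^p$, a convex set $K(B)$ of size at most $r$, such that:*

- *$M(x)\in K(B)$ whenever $x\in S$ and $f(x)\in B$;*
- *$K(B)\subseteq K(B')$ whenever $B\subseteq B'$.*

We call $f_1,\dots,f_p$ the *branching variables*. Neither they nor the sets $K(B)$ need be efficiently computable.

A *tree* for the scheme has the box $\mathbb R^p$ at its root. A node with box $B$ is split by adding $f_i\le t$ in one child and $f_i\ge t'$ in the other. We require that no $x\in S$ with $f(x)\in B$ has $t<f_i(x)<t'$. Integer branching has $t'=t+1$, and spatial branching has $t'=t$. The tree *proves the bound* $\omega$ if the linearised objective is at least $\omega$ on $K(B)$ for every leaf box $B$.

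**Example 1** *Take a mixed-integer linear formulation with $p$ variables and $r_0$ inequalities, in which $x$ and $X$ are affine functions of the variables. For each $x\in S$, let $f(x)$ be one solution that represents $M(x)$. Let $K(B)$ be the projection of the part of the continuous relaxation that lies in $B$. This is a scheme of size $r_0+2p$. All formulations tested in [14] are of this kind.*

*One may also impose $X\succeq xx^T$, recompute the McCormick inequalities from the bounds at each node, or add any fixed list of valid inequalities. Branching on a fixed list of linear or nonlinear expressions is covered by including them among the $f_i$.* □

Our main result is the following.

**Theorem 1** *There are constants $c>0$ and $L_0$ with the following property. Let $n\ge24$ and $u\ge1$ satisfy $L=n\log(u+1)\ge L_0$. There is an explicit distribution of objectives, each a sum of six squares of affine functions with $O(L)$-bit rational coefficients, for which the following holds.*

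*Fix any scheme for $\{0,\dots,u\}^n$ with $p$ branching variables and size at most $2^{cL}$. With probability at least $1-2^{-cL}$, the minimum $\mathrm{OPT}$ is positive, and every tree that proves the bound $2^{-cL}\,\mathrm{OPT}$ has at least*
$$2^{\,cL/\log(p+L)}$$
*leaves.*

**Corollary 1** *If $n\ge24$, and both $p$ and the size of the scheme are polynomial in $L$, then proving optimality takes $(u+1)^{\Omega(n/\log L)}$ leaves with high probability. For fixed $n\geq 24$, this is super-polynomial in the input length.*

### 3.2 The instances

The core of the matter is the case of 24 variables. Let $U$ be a large integer. We divide the variables by $U$, so that the feasible set is
$$G=\{0,1/U,\dots,(U-1)/U\}^{24}.$$
Define
$$\mathcal X=[0,1)^{18}\times[0,1)^6,\qquad \mathcal Q=[0,1)^{6\times18}\times[0,19)^6 .$$
For $x=(\xi,s)\in\mathcal X$ and $q=(A,b)\in\mathcal Q$, put
$$z(q,x)=s+A\xi-b\in\mathbb R^6 .$$
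Let $\bar x\in G$ be $x$ rounded down to multiples of $1/U$, and let $\bar q$ be $q$ rounded down to multiples of $U^{-9}$. The instance associated with $q$ is
$$\min\left\{\|z(\bar q,x)\|_2^2:\ x\in G\right\}. \tag{1}$$

To draw a random instance, choose $A$ and $x^*=(\xi^*,s^*)\in\mathcal X$ uniformly and independently, and set $b=s^*+A\xi^*$. Up to rounding, the objective is the squared norm of a random linear image of $x-x^*$. The convex test instances in [14] also have this form, but with a square matrix.

**Lemma 1** *With probability at least $1-64U^{-0.24}$, the minimum in (1) is at least $U^{-8.1}$.*

**Proof.** Given $A$ and $\xi^*$, the vector $b$ is uniform on a unit cube. So the probability that some $x\in G$ has $\|z(q,x)\|_\infty\le U^{-4.04}$ is at most $U^{24}(2U^{-4.04})^6$. Rounding $q$ changes each entry of $z$ by at most $19U^{-9}$. □

From now on, $\omega=U^{-8.2}$.

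**Theorem 2** *Let $U$ be sufficiently large. Fix a scheme for $G$ with $p$ branching variables and size at most $U^{0.01}$, and an integer $N\ge\max\{2p,\,24\log U+1\}$. The probability that some tree with at most $T$ leaves proves the bound $\omega$ for (1) is at most*
$$N^{8000\lceil\log T\rceil}\,U^{-1/10000}.$$

Let $\sigma$ be the joint distribution of $(q,x^*)$. It is carried by the pairs with $z(q,x)=0$. A *rectangle* is a set $\mathcal A\times\mathcal Y$ with $\mathcal A\subseteq\mathcal Q$ and $\mathcal Y\subseteq\mathcal X$.

Section 4 shows that a single relaxation can prove the bound only on a rectangle of small $\sigma$-measure. Section 5 shows that small trees give a rectangle of large $\sigma$-measure on which a single relaxation must do so.

## 4 One Relaxation Covers Only a Small Rectangle

**Proposition 1** *Let $\mathcal A\times\mathcal Y$ be a rectangle. Let $K$ be a convex set of size $r\le U^{0.01}$ that contains $M(\bar x)$ for all $x\in\mathcal Y$. Suppose that, for every $q\in\mathcal A$, the linearised objective of (1) is at least $\omega$ on $K$. Then $\sigma(\mathcal A\times\mathcal Y)=O(U^{-0.04})$.*

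The idea is to average the dual solutions over all instances whose unrounded objective vanishes at a given point $x$. The average is psd, and it is close to a matrix polynomial in $x$ of low degree. Such a polynomial cannot distinguish grid points from other points.

### 4.1 Three tools

The first lemma combines the factorisation theorem [4, 18, 30] with the rescaling of psd factorisations ([5]; see [12, Corollary 6.8]).

**Lemma 2** *Let $K$ have size at most $r$. Take finitely many points $w_j\in K$ and finitely many affine functions $\ell_i$ that are non-negative on $K$, with all $\ell_i(w_j)\le\Delta$. Then there are psd matrices $F_i$ and $H_j$ of order $r+1$, with operator norms at most $\Delta$ and $r+1$ respectively, such that $\ell_i(w_j)=\operatorname{tr}(F_iH_j)$.*

For a bounded function $F$ on $\mathcal Q$, extended by zero, define
$$F^\circ(\xi,s)=\int F(A,\,s+A\xi)\,dA\qquad(\xi\in[0,1]^{18},\ s\in\mathbb R^6).$$
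Note that $\sigma(\mathcal A\times\mathcal Y)=\int_{\mathcal Y}1_{\mathcal A}^\circ$. Also, for an integrable function $\varphi$ on $\mathbb R^6$,
$$\int F(q)\,\varphi(z(q,x))\,dq=(\varphi*F^\circ)(x), \tag{2}$$
where the convolution is in $s$.

**Lemma 3** *The part of $F^\circ$ whose frequencies $\theta$ in the variable $s$ satisfy $\|\theta\|_\infty\ge\Theta$ has $L^2$ norm at most $\Theta^{-9}\|F\|_2$. The same holds for matrix-valued $F$, with the Frobenius norm.*

**Proof.** Let $\tilde F(A,\theta)$ be the Fourier transform of $F$ in $b$. The transform of $F^\circ$ in $s$ is $\int\tilde F(A,\theta)e(\theta^TA\xi)\,dA$. Choose $i$ with $|\theta_i|=\|\theta\|_\infty$. Apply Cauchy–Schwarz to the integral over the other five rows of $A$, and Plancherel's theorem to row $i$. This gives
$$\int\Big|\int\tilde F(A,\theta)e(\theta^TA\xi)\,dA\Big|^2d\xi\ \le\ \|\theta\|_\infty^{-18}\int|\tilde F(A,\theta)|^2\,dA .$$
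Now integrate over $\|\theta\|_\infty\ge\Theta$. For matrices, sum over the entries. □

**Lemma 4** *Let $Z(x)$ be a symmetric matrix of order $k$ whose entries are polynomials of degree at most $D$, and let $\Omega=\{x:Z(x)\succ0\}$. The proportion of points of $G$ that lie in $\Omega$ differs from $|\Omega\cap\mathcal X|$ by at most $24(kD+1)/U$.*

**Proof.** Consider a line parallel to an axis. If $\det Z$ vanishes on the whole line, the line misses $\Omega$. Otherwise $\det Z$ has at most $kD$ zeros on it, and $\Omega$ meets it in at most $kD+1$ intervals. The uniform distributions on $[0,1)$ and on its $U$ grid points differ by at most $1/U$ on any interval. Replace one distribution by the other, one coordinate at a time. □

### 4.2 Proof of Proposition 1

There are finitely many $\bar q$ and $\bar x$. So Lemma 2 gives psd matrices $F(q)$ and $H(\bar x)$ of order $r+1$, with operator norms $O(1)$ and at most $r+1$ respectively, such that
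$$\operatorname{tr}\big(F(q)H(\bar x)\big)=\|z(\bar q,\bar x)\|_2^2-\omega=\|z(q,\bar x)\|_2^2-\omega+O(U^{-9}) \tag{3}$$
for $q\in\mathcal A$ and $x\in\mathcal Y$. Put $F(q)=0$ for $q\notin\mathcal A$. Then $\|F\|_2^2=O(U^{0.01})$.

Let $\Theta=U^{0.95}$ and $\eta=U^{-8.4}$. Fix a function $\varphi_1$ on $\mathbb R^6$ whose Fourier transform is real, even, smooth, equal to 1 on $[-1,1]^6$ and supported in $[-2,2]^6$. Put
$$\varphi(t)=\Theta^6\varphi_1(\Theta t),\qquad\psi(t)=\|t\|_2^2\,\varphi(t).$$
Then $\|\varphi\|_1=O(1)$ and $\|\nabla\varphi\|_1=O(\Theta)$. The function $\hat\psi$ is a constant multiple of the Laplacian of $\hat\varphi$. Hence both $\hat\varphi-1$ and $\hat\psi$ are $O(1)$, and both vanish for $\|\theta\|_\infty<\Theta$.

Define a scalar function and a block-diagonal matrix of order $r+2$ by
$$v=\varphi*1^\circ_{\mathcal A},\qquad P=\operatorname{diag}\big(\varphi*F^\circ,\ -\psi*1^\circ_{\mathcal A}\big).$$
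Lemma 3 gives
$$\|v-1^\circ_{\mathcal A}\|_2=O(\Theta^{-9}),\qquad\|P-\operatorname{diag}(F^\circ,0)\|_2^2=O(U^{0.01}\Theta^{-18}). \tag{4}$$
Since $F^\circ$ is psd, Chebyshev's inequality shows that $P\succeq-\eta I$ on $\mathcal X$, except on a set of volume $O(U^{0.01}\Theta^{-18}\eta^{-2})=O(U^{-0.29})$.

Next we pass to the grid. In (2), write $\varphi(z)=\int\hat\varphi(\theta)\cos(2\pi\theta\cdot z)\,d\theta$, and do the same for $\psi$. The argument of the cosine is affine in $x$, and it is $O(\Theta)$ on $\mathcal X$. Replace the cosine by its Taylor polynomial of degree $D$, where $D$ is a sufficiently large constant times $\Theta$. We obtain a symmetric matrix polynomial $\tilde P$ of degree at most $D$. On $\mathcal X$, it is within $O(\Theta^62^{-D})\le\eta$ of $P$ in operator norm.

Apply Lemma 4 to $\tilde P+3\eta I$. Since $(r+2)D/U=O(U^{-0.04})$, we find that
$$P(\bar x)\succeq-4\eta I \tag{5}$$
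for all but a proportion $O(U^{-0.04})$ of the points $\bar x\in G$.

Now take $x\in\mathcal Y$ such that $\bar x$ satisfies (5). By (2) and (3), the terms in $\|z\|_2^2$ cancel in the following trace:
$$\operatorname{tr}\big(P(\bar x)\operatorname{diag}(H(\bar x),1)\big)=-\omega\,v(\bar x)+O(U^{-9}).$$
By (5), the left-hand side is at least $-4\eta((r+1)^2+1)$. Hence $v(\bar x)\le O(U^{-0.18})$. By (2), the gradient of $v$ is $O(\Theta)$. So $v(x)\le O(U^{-0.05})$.

Finally, integrate $1^\circ_{\mathcal A}$ over $\mathcal Y$. By (4), the points just considered contribute $O(U^{-0.05})$. The remaining points have volume $O(U^{-0.04})$, and $1^\circ_{\mathcal A}\le1$. □

## 5 Small Trees Give a Large Rectangle

We extend the branching variables to $\mathcal X$ by setting $f_i(x)=f_i(\bar x)$, and we add their negatives to the list. There are then at most $N$ functions $f_i$, each taking at most $2^{N-1}$ values. These are the only properties of the $f_i$ used in this section. We assume that $N$ exceeds a large absolute constant, and we absorb constant factors into powers of $N$.

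At each node of a tree, send $x$ to the first child if $f_i(x)\le t$, and to the second child otherwise. Then every $x$ reaches exactly one leaf, and $f(x)$ lies in the box of that leaf. The points that reach a node form its *region*. A region can be written as $\{x:f_i(x)\le h_i\text{ for all }i\}$, where $h_i=\pm\infty$ is allowed.

**Proposition 2** *Suppose that each $q\in\mathcal A_0\subseteq\mathcal Q$ is assigned one of finitely many trees, each with at most $T$ leaves. Suppose also that*
$$w=\sigma(\mathcal A_0\times\mathcal X)\,N^{-8000\lceil\log T\rceil}\ \ge\ 2^{-N}.$$
*Then there is a rectangle $\mathcal A\times\mathcal Y$, with $\mathcal A\subseteq\mathcal A_0$ and $\sigma(\mathcal A\times\mathcal Y)\ge w^{277}$, such that, for each $q\in\mathcal A$, all points of $\mathcal Y$ reach the same leaf of the tree of $q$.*

We will halve the number of relevant leaves repeatedly. It is important that each halving costs only a factor $N^{O(1)}$, however small the rectangle has already become. This is achieved by rescaling between the steps.

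### 5.1 Rescaling

Let $\tau\le1/2$ be a power of two. Let $A_0$ and $\xi_0$ have entries in $\tau\mathbb Z\cap[0,1)$, and let $\beta\in\mathbb R^6$. The corresponding *cell* of scale $\tau$ is the rectangle defined by
$$A\in A_0+[0,\tau)^{6\times18},\qquad\xi\in\xi_0+[0,\tau)^{18},\qquad s+A_0\xi\in\beta+[0,\tau^2)^6 .$$
On this cell, introduce the coordinates
$$A'=\frac{A-A_0}{\tau},\quad b'=\frac{b-(A-A_0)\xi_0-\beta}{\tau^2},\quad\xi'=\frac{\xi-\xi_0}{\tau},\quad s'=\frac{s+A_0\xi-\beta}{\tau^2}.$$
Then $q'$ depends only on $q$, the point $x'\in\mathcal X$ depends only on $x$, and $z(q',x')=z(q,x)/\tau^2$. We discard those $q$ with $b'\notin[0,19)^6$, since they have $z\ne0$ throughout the cell.

The map $(A,\xi,s)\mapsto(A',\xi',s')$ has Jacobian $\tau^{-138}$. So, if $R$ is a rectangle and $C$ is the cell, then $R\cap C$ becomes a rectangle in $\mathcal Q\times\mathcal X$ of measure $\tau^{-138}\sigma(R\cap C)$. The functions $f_i$ and the trees are carried along.

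We call $R$ *spread* if $\sigma(R\cap C)\le\tau^{137.5}\sigma(R)$ for every scale $\tau$ and every cell $C$ of that scale. If $R$ is not spread, then rescaling to some cell multiplies its measure by more than $\tau^{-1/2}$.

In what follows, a *$\tau$-cube* is a half-open cube of side $\tau$ in the standard grid, where $\tau\le1$ is a power of two. The letters $I$ and $J$ denote $\tau$-cubes in $\mathcal Q$ and $\mathcal X$. Thus $|I||J|=\tau^{138}$.

**Lemma 5** *Let $R$ be spread, with $\sigma(R)\ge2^{-N}$. Then $R$ contains a rectangle $\mathcal A\times\mathcal Y$ of measure at least $\sigma(R)/(3N^2)$ with the following properties. Here $\mu$ and $\nu$ are the uniform distributions on $\mathcal A$ and $\mathcal Y$, and $\mathbb P$ is $\sigma$ conditioned on $\mathcal A\times\mathcal Y$.*

*(a) The marginals of $\mathbb P$ are at most $N^3\mu$ and $N^3\nu$.*

*(b) $\mathbb P(I\times J)\le N^3\tau^{131.5}$ for all $\tau$-cubes $I$ and $J$.*

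*(c) Under $\mu$, the matrix $A$ lies in any given $\tau$-cube with probability at most $N^3\tau^{107.5}$. Under $\nu$, the vector $\xi$ lies in any given $\tau$-cube with probability at most $N^3\tau^{17.5}$.*

**Proof.** Let $\mathbb P_0$ be $\sigma$ conditioned on $R$. Each $I\times J$ is covered by $O(\tau^{-6})$ cells of scale $\tau$, so $\mathbb P_0(I\times J)=O(\tau^{131.5})$. (For $\tau=1$ this is trivial.)

Given $J$ and a $\tau$-cube for $A$, there are only $O(1)$ cubes $I$ for which $z$ vanishes somewhere on $I\times J$. Summing over the cubes, we see that $A$ and $\xi$ lie in given $\tau$-cubes with $\mathbb P_0$-probability $O(\tau^{107.5})$ and $O(\tau^{17.5})$, respectively.

The marginals of $\mathbb P_0$ have densities $\mu_0$ and $\nu_0$, both at most $1/\sigma(R)\le2^N$. Discard the points with $\mu_0<19^{-6}/4$ or $\nu_0<1/4$. This removes probability at most $1/2$. On each side, divide the remaining points into at most $N+30$ classes, on each of which the density varies by a factor of at most 2. Some pair of classes $\mathcal A,\mathcal Y$ has $\mathbb P_0(\mathcal A\times\mathcal Y)\ge1/(3N^2)$.

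We then have $\mathbb P\le3N^2\mathbb P_0$. On $\mathcal A$ we have $\mu_0\le2/|\mathcal A|$ and $1/|\mathcal A|\le6N^2\mu_0$, and the same holds for $\nu_0$ on $\mathcal Y$. The three claims follow. □

### 5.2 Counting incidences

In this subsection and the next, $\mathcal A,\mathcal Y,\mu,\nu$ and $\mathbb P$ are as in Lemma 5. For a bounded function $E$ on $\mathcal A\times\mathcal Y$, extended by zero, let $\mathbb P[E]$ be its expectation under $\mathbb P$, and put
$$g_E(t)=\frac1{|\mathcal A||\mathcal Y|}\int E\big((A,\,s+A\xi-t),(\xi,s)\big)\,dA\,d\xi\,ds .$$
This is the density of $z$ under the measure $E\,d\mu\,d\nu$. Writing $g=g_1(0)$, we have $g_E(0)=g\,\mathbb P[E]$.

**Lemma 6** *If $E(q,x)=\alpha(q)\beta(x)$ with $|\alpha|,|\beta|\le1$, then $g_E$ is bounded by $N^4$ and is $N^4$-Lipschitz in the maximum norm. In particular, $g\le N^4$.*

**Proof.** The function $g_E$ is continuous, because translation is continuous in $L^1$. Let $\Phi(\theta)=\iint\alpha\beta\,e(\theta\cdot z)\,d\mu\,d\nu$. We show that
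$$|\Phi(\theta)|=O(N^3\lambda^{-8.5})\qquad\text{for }\lambda=\|\theta\|_\infty\ge1. \tag{6}$$
Since $|\Phi|\le1$ and $\theta\in\mathbb R^6$, this gives $\int(1+\|\theta\|_1)|\Phi(\theta)|\,d\theta=O(N^3)$. The lemma then follows by Fourier inversion.

Put $a=A^T\theta/\lambda\in[-6,6]^{18}$, and choose a power of two $\tau\in(1/(2\lambda),1/\lambda]$. One row of $A$ has coefficient $\pm1$ in $a$. So the matrices for which $a$ lies in a given cube of side $1/\lambda$ meet $O(\tau^{-90})$ of the $\tau$-cubes. By Lemma 5(c), such a cube has $\mu$-probability $O(N^3\lambda^{-17.5})$. The same bound holds for $\xi$ under $\nu$.

Fix a Schwartz function $\chi$ with $|\chi|\ge1$ on $[-6,6]^{18}$ and with $\hat\chi$ supported in $[-1,1]^{18}$. Define
$$W(y)=\chi(y)\int\beta(x)\,e(\theta\cdot s)\,e(\lambda\,y\cdot\xi)\,d\nu\qquad(y\in\mathbb R^{18}).$$
By Cauchy–Schwarz, $|\Phi(\theta)|^2\le\int|W(a)|^2d\mu$.

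We have $|\hat W(y)|\le\int|\hat\chi(y-\lambda\xi)|\,d\nu$. Hence $\|\hat W\|_1=O(1)$ and $\|\hat W\|_\infty=O(N^3\lambda^{-17.5})$. It follows that $\|W\|_2^2=O(N^3\lambda^{-17.5})$.

Moreover, $\hat W$ is supported in $[-2\lambda,2\lambda]^{18}$. Fix a Schwartz function $\zeta$ with $\hat\zeta=1$ on $[-2,2]^{18}$, and let $\zeta_\lambda(y)=\lambda^{18}\zeta(\lambda y)$. Then $W=W*\zeta_\lambda$, and so $|W|^2\le\|\zeta\|_1\,(|W|^2*|\zeta_\lambda|)$. Summing over cubes of side $1/\lambda$ gives $\int|\zeta_\lambda(a-y)|\,d\mu=O(N^3\lambda^{0.5})$ for every $y$. Therefore $\int|W(a)|^2d\mu=O(N^6\lambda^{-17})$, which proves (6). □

A *comparison* is the indicator function of a set $\{(q,x):f_i(x)>t(q)\}$, where $t(q)$ may be $\pm\infty$. For $\tau$-cubes $I$ and $J$, put
$$E(I,J)=\tau^{-138}\int_{I\times J}E\,d\mu\,d\nu .$$

**Lemma 7** *Let $E\ge0$ be a sum of at most $2N$ comparisons, each with sign $\pm1$. Then, for every $t>0$,*
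$$\Big|(2t)^{-6}\int_{\|z\|_\infty\le t}E\,d\mu\,d\nu-g\,\mathbb P[E]\Big|\le N^7t . \tag{7}$$
*Moreover, for every power of two $\tau\le1$,*
$$\sum_{I,J}\mathbb P(I\times J)\,E(I,J)\le N^4\tau^{-1/2}\big(g\,\mathbb P[E]+N^7\tau\big). \tag{8}$$

**Proof.** Replace each value of $f_i$, and each threshold, by the number of values of $f_i$ that do not exceed it. A comparison then tests whether an $N$-bit integer depending on $x$ exceeds one depending on $q$.

Split this test according to the first bit in which the two integers differ. Each of the $N$ terms is a product of a 0-1 function of $q$, a 0-1 function of $x$, and the indicator that two prefixes are equal. Give every possible prefix an independent random sign. The last indicator is then the expected product of the two signs.

Thus $E$ is a sum of at most $2N^2$ averages of functions covered by Lemma 6, and $g_E$ is $N^7$-Lipschitz. The first term in (7) is the average of $g_E$ over $[-t,t]^6$, so (7) follows.

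If $\mathbb P(I\times J)>0$, then $z$ vanishes somewhere on $I\times J$, and so $\|z\|_\infty\le38\tau$ on all of it. By Lemma 5(b), the sum in (8) is therefore at most
$$N^3\tau^{-6.5}\int_{\|z\|_\infty\le38\tau}E\,d\mu\,d\nu .$$
Now apply (7) with $t=38\tau$. □

### 5.3 Halving the number of leaves

Let $\kappa=N^{-5}$, and fix the power of two $\tau$ with $N^{-44}/2<\tau\le N^{-44}$.

We first note that
$$g\ge\tau. \tag{9}$$
Indeed, by Lemma 5(a), the pairs of cubes with $\mu(I)\ge\kappa|I|$ and $\nu(J)\ge\kappa|J|$ carry $\mathbb P$-probability at least $1/2$. So (8), with $E=1$, gives $\kappa^2/2\le N^4\tau^{-1/2}(g+N^7\tau)$. Hence $g+N^7\tau\ge N^8\tau/2$, and (9) follows.

The next lemma deals with one branching constraint. The one after it deals with a whole path of constraints, provided that they are rarely violated. In both, the indices and thresholds take finitely many values.

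**Lemma 8** *Let $\mathcal H=\{(q,x)\in\mathcal A\times\mathcal Y:f_{i(q)}(x)>t(q)\}$. There are at most $\tau^{-29}$ rectangles inside $\mathcal H$ that cover all of $\mathcal H$ except for $\mathbb P$-probability $\tau^2$.*

**Proof.** For each $i$, let $V_i$ consist of the quantiles of $f_i$ under $\nu$ at the positive multiples of $\tau^{28}$. Then $V_i$ has at most $\tau^{-28}$ elements. Also, $f_i$ lies in any open interval that avoids $V_i$ with $\nu$-probability at most $\tau^{28}$.

Let $t^+(q)$ be the least element of $V_{i(q)}$ that exceeds $t(q)$, or $+\infty$ if there is none. The set $\mathcal H^+=\{f_{i(q)}(x)\ge t^+(q)\}$ lies in $\mathcal H$, and it is a union of at most $N\tau^{-28}$ rectangles.

The indicator $E$ of $\mathcal H\setminus\mathcal H^+$ is a signed sum of at most $2N$ comparisons, and $\int E\,d\mu\,d\nu\le\tau^{28}$. Taking $t=\tau^4$ in (7) gives $g\,\mathbb P[E]\le(1+N^7)\tau^4\le\tau^3$. Now use (9). □

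**Lemma 9** *Let $\mathcal B=\{(q,x)\in\mathcal A\times\mathcal Y:f_i(x)\le h_i(q)\text{ for all }i\}$, and suppose that $\mathbb P(\mathcal B)\ge1-\tau$. Then there are at most $\tau^{-139}$ rectangles inside $\mathcal B$ whose union has $\mathbb P$-probability at least $0.9$.*

**Proof.** Let $E(q,x)$ be the number of indices $i$ with $f_i(x)>h_i(q)$. Then $\mathbb P[E]\le N\tau$. Call a pair of $\tau$-cubes *bad* if $E(I,J)\ge\kappa^2$. By (8) and Markov's inequality, the bad pairs carry probability at most $2N^{21}\tau^{1/2}\le2/N$.

For each $i$ and each $J$, mark a subset of $\mathcal Y\cap J$ of $\nu$-measure $\kappa|J|$ on which $f_i$ is largest. That is, no other point of $\mathcal Y\cap J$ has a larger value of $f_i$ than any point of the subset. If $\nu(J)\le\kappa|J|$, mark all of $\mathcal Y\cap J$. In the same way, for each $i$ and each $I$, mark a subset of $\mathcal A\cap I$ of $\mu$-measure $\kappa|I|$ on which $h_i$ is smallest.

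The marked points have total measure $O(N\kappa)$ on each side. By Lemma 5(a), the $\mathbb P$-probability that $q$ or $x$ is marked is $O(N^4\kappa)=O(1/N)$.

Suppose that unmarked points $q\in\mathcal A\cap I$ and $x\in\mathcal Y\cap J$ satisfy $f_i(x)>h_i(q)$. Then the same inequality holds on the whole product of the two sets marked for $i$ in $I$ and $J$. So the pair $(I,J)$ is bad.

Hence, for each pair that is not bad, the unmarked points form a rectangle inside $\mathcal B$. There are at most $19^6\tau^{-138}$ pairs, and these rectangles carry probability $1-O(1/N)$. □

**Lemma 10** *Let $R$ be a spread rectangle with $\sigma(R)\ge2^{-N}$, and let $m\ge2$. Suppose that, for each $q$ on one side of $R$, the points on the other side reach at most $m$ leaves of the tree of $q$. Then $R$ contains a rectangle of measure at least $N^{-8000}\sigma(R)$ for which the same holds with $m/2$.*

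**Proof.** Pass to the rectangle $\mathcal A\times\mathcal Y$ of Lemma 5. Call a leaf *active* if some point of $\mathcal Y$ reaches it. Let $\mathbb P_q$ be the conditional distribution of $x$ given $q$. We ignore the $\mathbb P$-null set of $q$ for which it is undefined.

Let $B_q$ be the region of the deepest node whose region has $\mathbb P_q$-probability at least $1-\tau$. If this node is not a leaf, let $B'_q$ be the region of its more probable child. Then
$$(1-\tau)/2\le\mathbb P_q(B_q')<1-\tau .$$
We now choose a set $H_q$ of the form $\{x:f_i(x)>t\}$, and a type for $q$.

- If the node is a leaf, let $H_q=\mathcal Y$. We say that $q$ has type 1.
- If at most $m/2$ active leaves lie at or below the more probable child, let $H_q$ be the branching constraint that leads to that child. Again $q$ has type 1.
- Otherwise, the points of $\mathcal Y$ outside $B'_q$ reach fewer than $m/2$ leaves. One of the at most $N$ constraints that define $B'_q$ is violated with $\mathbb P_q$-probability at least $\tau/N$. Let $H_q$ be the set on which it is violated. We say that $q$ has type 2.

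For type 1, the points of $\mathcal Y\cap B_q\cap H_q$ reach at most $m/2$ leaves. For type 2, the points of $\mathcal Y\cap H_q$ do.

One of the two types has probability at least $1/2$. Let $\mathcal H$ be the set of pairs $(q,x)$ such that $q$ has this type and $x\in H_q$. It has the form required in Lemma 8, with $t(q)=+\infty$ for all other $q$.

If the type is 2, then $\mathbb P(\mathcal H)\ge\tau/(2N)\ge2\tau^2$. By Lemma 8, $\mathcal H$ contains a rectangle of probability at least $\tau^{31}$.

If the type is 1, then $\mathbb P(\mathcal H)\ge0.2$. Apply Lemma 8 to $\mathcal H$, and Lemma 9 to $\mathcal B=\{(q,x):x\in B_q\}$. Intersecting the two families gives at most $\tau^{-168}$ rectangles inside $\mathcal B\cap\mathcal H$, whose union has probability at least $0.1-\tau^2$. One of them has probability at least $\tau^{169}$.

In both cases, the rectangle has $\sigma$-measure at least $\tau^{169}\sigma(R)/(3N^2)\ge N^{-8000}\sigma(R)$. □

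### 5.4 Proof of Proposition 2

Let $k=\lceil\log T\rceil$. Start with $R=\mathcal A_0\times\mathcal X$ and $m=2^k$, and perform the following two steps $k$ times.

1. While $R$ is not spread, rescale to a cell that violates the definition.
2. Apply Lemma 10, and halve $m$.

Step 1 terminates, since each rescaling multiplies the measure by at least $\sqrt2$ and no measure exceeds 1. The current measure is always at least $w\ge2^{-N}$, so Lemma 10 applies. At the end we have $m=1$.

Let $\rho$ be the product of the scales of all cells used, and let $w'$ be the final measure in the final coordinates. Then
$$1\ge w'\ge w\rho^{-1/2},$$
and so $\rho\ge w^2$. In the original coordinates, the final rectangle has measure $w'\rho^{138}\ge w^{277}$. □

## 6 Consequences

### 6.1 Proofs of the theorems

**Proof of Theorem 2.** Let $\mathcal A_0$ be the set of $q$ for which some tree with at most $T$ leaves proves the bound $\omega$. Choose one such tree for each $\bar q$. The probability in the theorem is $\sigma(\mathcal A_0\times\mathcal X)$.

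If the claim fails, then $w>U^{-1/10000}\ge2^{-N}$ in Proposition 2. We obtain a rectangle $\mathcal A\times\mathcal Y$ of measure at least $U^{-0.0277}$.

Let $B_0$ be the smallest box that contains $f(\bar x)$ for all $x\in\mathcal Y$. For every $q\in\mathcal A$, this box lies inside a leaf box of the tree of $q$. By the second condition in Definition 1, the linearised objective is at least $\omega$ on $K(B_0)$. By the first, $K(B_0)$ contains $M(\bar x)$ for all $x\in\mathcal Y$. Proposition 1 now bounds the measure of the rectangle by $O(U^{-0.04})$. This is a contradiction for large $U$. □

Theorem 1 follows by reading several variables as the digits of one large variable.

**Proof of Theorem 1.** Let $d=\lfloor n/24\rfloor$ and $U=(u+1)^d$, so that $L/48\le\log U\le L/24$. Form 24 disjoint groups of $d$ variables. Read each group as an integer in base $u+1$, and divide by $U$. This defines a linear map $\Lambda$ from $\{0,\dots,u\}^n$ onto $G$, which is a bijection once the unused variables are set to zero. Our random objective is that of (1), composed with $\Lambda$.

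A scheme for $\{0,\dots,u\}^n$ yields a scheme for $G$ with the same $p$ and the same size. To obtain it, transfer $f$ by the bijection, and map each $K(B)$ by $(x,X)\mapsto(\Lambda x,\Lambda X\Lambda^T)$. Every tree remains valid and proves the same bounds.

Take $c=10^{-11}$. Then $2^{cL}\le U^{0.01}$. Also, $2^{-cL}\,\mathrm{OPT}\ge\omega$ whenever the conclusion of Lemma 1 holds.

Let $N=\lceil2(p+L)\rceil$, and let $T$ be the largest integer below $2^{cL/\log(p+L)}$. We have $\lceil\log T\rceil\le2\log T$ and $\log N\le2\log(p+L)$. By Theorem 2 and Lemma 1, the failure probability is at most
$$2^{32000cL-L/480000}+64U^{-0.24},$$
which is at most $2^{-cL}$ for large $L$. □

The result also has a counterpart for integer *linear* programs.

**Corollary 2** *Let $U^{-4.1}\le\delta\le2U^{-4.1}$, with $U$ large. With probability $1-O(U^{-0.24})$, the twelve linear inequalities $\|z(\bar q,x)\|_\infty\le\delta$ have no solution in $G$. For a scheme of size at most $U^{0.01}-25$, the bound of Theorem 2 also applies to trees in which every leaf relaxation becomes infeasible when these inequalities are added.*

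**Proof.** The first claim follows from Lemma 1. For the second, add $X\succeq xx^T$ to every $K(B)$, which increases the size by 25. At each leaf, the linearised objective is then at least $\|z(\bar q,x)\|_2^2>\delta^2\ge\omega$. □

### 6.2 One objective-dependent cut suffices

If an affine function $v$ is integer-valued on the feasible set and $j\in\mathbb Z$, then the linearisation of $(v-j)(v-j-1)\ge0$ is valid. These are the *split* inequalities studied by Burer & Letchford [3]; they appear as (16) in [14].

**Proposition 3** *With probability $1-O(U^{-0.01})$, the bound $\omega$ for (1) follows without branching from $X\succeq xx^T$, the inequalities $X_{ii}\le1$, and a single split inequality.*

**Proof.** Write $\bar q=(\bar A,\bar b)$. By Dirichlet's approximation theorem [7], there are $\lambda\in\mathbb Z^6\setminus\{0\}$ and $\lambda'\in\mathbb Z^{18}$, depending only on $\bar A$, with
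$$\|\lambda\|_\infty\le U^{3.075},\qquad\|\lambda'-\bar A^T\lambda\|_\infty\le U^{-1.025}.$$
The function $v(x)=U(\lambda\cdot s+\lambda'\cdot\xi)$ is integer-valued on $G$. With $\gamma=U\lambda\cdot\bar b$, we have
$$v(x)-\gamma=U\lambda\cdot z(\bar q,x)+U(\lambda'-\bar A^T\lambda)\cdot\xi. \tag{10}$$

Given $A$ and $\xi^*$, the number $U\lambda\cdot b$ is uniform modulo 1, and it differs from $\gamma$ by $O(U^{-4})$. So, with the stated probability, $\gamma$ is at distance at least $U^{-0.01}$ from $\mathbb Z$. Let $j=\lfloor\gamma\rfloor$.

Suppose that $(x,X)$ satisfies $X\succeq xx^T$ and $X_{ii}\le1$, and has linearised objective below $\omega$. For an affine function $\ell$, let $\|\ell\|$ be the square root of the linearisation of $\ell^2$ at $(x,X)$. This is a seminorm, with $\|1\|=1$.

Each entry of $z$ has seminorm at most $U^{-4.1}$, and each entry of $\xi$ has seminorm at most 1. By (10), $\|v-\gamma\|\le24U^{-0.025}$. For large $U$, therefore,
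$$\|v-j-\tfrac12\|\le\tfrac12-U^{-0.01}+24U^{-0.025}<\tfrac12 .$$
But the split inequality says precisely that $\|v-j-\frac12\|\ge\frac12$. □

## 7 Conclusion

With at least 24 variables, no compact objective-independent formulation with monotone node relaxations brings variable branching below $2^{\Omega(L/\log L)}$ nodes. This covers the bit formulations compared in [14], and spatial branching with monotone tightening of their constraints. Yet, in 24 variables, the bound that causes the difficulty follows from one split inequality. So separating such inequalities can achieve something that no reformulation of this kind can replace.

Our result falls short of $(u+1)^{\Omega(n)}$ by the factor $\log(p+L)$ in the exponent, and we do not know whether this factor can be removed for schemes of polynomial size. The constants are also very small, so the theorems say nothing about instances of the size tested in [14]. It would be interesting to find the least dimension in which super-polynomial trees are unavoidable, and to decide whether the bound survives when the tree is replaced by a directed acyclic graph.
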